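# Identification of multinomial choice models with latent special covariates without completeness or moment determinacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonparametric identification of multinomial choice models with bounded covariates has relied on nonvanishing derivatives, moment determinacy, and bounded completeness. This paper removes all three conditions in the model of Kashaev (2022). When the taste shock has all moments and the distribution of the random intercept is smooth near zero, I characterize the intercept distributions that guarantee identification. The only exceptions are those whose c.d.f. is a polynomial near zero and those whose characteristic function has compact support.

## 1. Introduction

This paper asks how much of a random coefficients multinomial choice model can be recovered from arbitrarily small variation in covariates. The model has a random slope on a product characteristic and a vector of random intercepts. The slope is the sum of a latent taste shock and a linear function of an observed shifter. Both latent distributions are unknown, and only the probability of the outside option is observed.

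The closest result is due to Kashaev (2022, Propositions 3.1 and 3.2), who identifies both distributions when the characteristics vary around zero. The argument uses three conditions:

1. Every derivative of the c.d.f. of the intercepts in some coordinate is nonzero at the origin.
2. The taste shock is determined by its moments.
3. The conditional distributions of the slope form a boundedly complete family.

Each condition excludes standard specifications. The first fails in binary choice with a mean-zero normal or logistic intercept. The second fails for a lognormal taste shock. With a bounded shifter, the third fails for a Laplace taste shock and for every bounded one.

I show that none of these conditions is needed. Suppose that the taste shock has all moments and the c.d.f. of the intercepts is smooth near the origin. Then the distribution of the slope is identified unless that c.d.f. is locally a polynomial or the intercepts have a compactly supported characteristic function. Every distribution in these two classes admits a counterexample (Proposition 3.1). Once the distribution of the slope is known, that of the intercepts is identified without completeness. If the taste shock is unbounded, it is identified on the whole space (Proposition 3.2).

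I also treat nonsmooth intercept distributions and taste shocks with finitely many moments (Proposition 3.4). A more elementary companion result covers characteristics that stay away from zero, where Kashaev (2022, Proposition 3.4) requires a normal taste shock (Proposition 3.5).

Several other papers allow bounded covariates. Fox et al. (2012) take the distribution of the intercepts as known. Allen and Rehbeck (2020) leave it unknown and allow many random slopes. They identify moments of the slopes under nonvanishing derivative conditions, but not the distribution of the intercepts. Gaillac and Gautier (2021) allow dependent coefficients and restrict their law through moment determinacy or quasi-analyticity. Iaria and Wang (2024) exploit analyticity of mixed logit and mixed probit demand. To my knowledge, no earlier result identifies both distributions in the present model without the three conditions above.

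The proofs borrow several ideas from analysis. Lemmas A.2 and A.3 adapt unique continuation for fractional Laplacians (Riesz, 1938) and the entanglement principle of Feizmohammadi et al. (2024) and Feizmohammadi and Lin (2024). Lemma A.5 is a form of the moment method for the Radon transform (Strichartz, 1982). Andersson and Boman (2014) combine that method with Gevrey and Ehrenpreis-type test functions, which I also use. Continuation by a ratio of Cauchy transforms, as in Proposition A.6, goes back to de Branges (1959).

Section 2 presents the model, Section 3 states the results, and Section 4 concludes. Appendix A contains the proofs.

## 2. Multinomial Choice

An agent chooses from $\{0,1,\dots,J\}$. The outside option $0$ has utility zero and wins ties. Alternative $y\neq0$ has utility
$$
\mathbf z_y[\beta_0+\beta_1\mathbf d+\mathbf e]+\boldsymbol\varepsilon_y,\qquad \beta_1\neq0 .
$$
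The characteristics $\mathbf z\in\mathbb R^J$ and the shifter $\mathbf d\in\mathbb R$ are observed. The taste shock $\mathbf e$ and the intercepts $\boldsymbol\varepsilon\in\mathbb R^J$ are latent, with c.d.f.s $F_e$ and $F_\varepsilon$. All primitives may depend on further covariates $\mathbf w$. I condition on their value and omit it from the notation.

**Assumption 1 (Data).** The function $p_0(d,z)=\Pr(\mathbf y=0\mid \mathbf d=d,\mathbf z=z)$ is known on the support of $(\mathbf d,\mathbf z)$.

**Assumption 2 (Exclusion Restrictions).** $\mathbf e$, $\boldsymbol\varepsilon$, and $(\mathbf d,\mathbf z)$ are mutually independent.

These are the maintained assumptions of Kashaev (2022). They give
$$
p_0(d,z)=\int F_\varepsilon\big(-z(\beta_0+\beta_1d+e)\big)\,dF_e(e).\tag{1}
$$
A *structure* is a tuple $(\beta_0,\beta_1,F_e,F_\varepsilon)$. A feature of the true structure is *identified* if it is shared by every structure that satisfies the numbered assumptions in force and generates the same $p_0$. Unless stated otherwise, conditions on $F_\varepsilon$ concern only the true structure. Competing structures may have arbitrary intercept distributions.

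## 3. Identification

### 3.1. Nonparametric Identification

**Assumption 3.**

(i) $\mathbf e$ has mean zero, variance one, and finite moments up to order $\kappa$, where $\kappa\in\{2,3,\dots,\infty\}$.

(ii) The support of $(\mathbf d,\mathbf z)$ contains $D\times Z$, where $D$ is a nonempty open interval and $Z$ is an open neighborhood of the origin that is star-shaped about it.

Both $D$ and $Z$ may be arbitrarily small. Consider two properties of the intercepts:

- **(P)** $F_\varepsilon$ coincides with a polynomial on a neighborhood of the origin.
- **(BL)** The characteristic function of $\boldsymbol\varepsilon$ has compact support.

**Proposition 3.1.** *Suppose that Assumptions 1–3 hold with $\kappa=\infty$ and that $F_\varepsilon$ is infinitely differentiable near the origin.*

*(i) If (P) fails, then $\beta_0$, $\beta_1$, and all moments of $\mathbf e$ are identified. If (BL) also fails, then $F_e$ is identified.*

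*(ii) For every $F_\varepsilon$ satisfying (P) or (BL), there are $F_e$, $D$, and $Z$ satisfying Assumption 3 with $\kappa=\infty$ such that $p_0$ on $D\times Z$ does not identify $F_e$.*

Multinomial logit and nondegenerate multinomial probit intercepts have neither property, whatever their means. Thus, for example, a lognormal slope is identified in these models even though the analyst does not know the distribution of the intercepts.

The next result recovers that distribution. Let
$$
R=\{-z(\beta_0+\beta_1d+e):\ z\in Z,\ d\in D,\ e\in\operatorname{supp}\mathbf e\}.
$$
This open set consists of the points at which $F_\varepsilon$ enters (1) on $D\times Z$.

**Proposition 3.2.** *Suppose that Assumptions 1–3 hold and that $\beta_0$, $\beta_1$, and $F_e$ are identified.*

*(i) If $\mathbf e$ has unbounded support, then $F_\varepsilon$ is identified on $\mathbb R^J$.*

*(ii) In general, $F_\varepsilon$ is identified on $R$ within the class of c.d.f.s that are continuous at the origin.*

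Hence the latent slope can serve as a special covariate without bounded completeness. That condition requires that no nonzero bounded function $g$ of $\mathbf v=\beta_0+\beta_1\mathbf d+\mathbf e$ have zero mean conditional on every $d$. It is restrictive when $\mathbf d$ is bounded:

- If $\mathbf e$ is bounded, its moment generating function has a complex zero $\lambda$ by Hadamard's theorem. The real or imaginary part of $\exp(\lambda v)$ then violates completeness.
- If $\mathbf e$ is Laplace with scale $b$, completeness is violated by $g=\chi-b^2\chi''$, where $\chi\neq0$ is smooth, compactly supported, and zero on the support of $\beta_0+\beta_1\mathbf d$.

Combining the two propositions identifies the whole model.

**Corollary 3.3.** *Suppose that Assumptions 1–3 hold with $\kappa=\infty$ and that $\mathbf e$ has unbounded support. If $F_\varepsilon$ is infinitely differentiable near the origin and satisfies neither (P) nor (BL), then $(\beta_0,\beta_1,F_e,F_\varepsilon)$ is identified.*

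### 3.2. Nonsmooth Intercepts and Heavy Tails

For $z\neq0$, let $h_z(r)=F_\varepsilon(rz)$, $r\in\mathbb R$.

**Definition 1.** A function has a *power-log expansion* if, almost everywhere near zero, it is a finite sum of functions
$$
\operatorname{sign}(r)^q\,|r|^s(\log|r|)^m f(r),
$$
where $q\in\{0,1\}$, $s\in\mathbb C$ with $\Re s\ge0$, $m\ge0$ is an integer, and $f$ is a convergent power series. The *degree* of the expansion is the supremum of the integers $N$ such that, after collecting terms, some $r^N(\log|r|)^m$ has a nonzero coefficient.

**Proposition 3.4.** *Suppose that Assumptions 1–3 hold, and let $l$ be an integer with $2\le l\le\kappa$.*

*(i) If some $h_z$ has no power-log expansion, then $\beta_0$, $\beta_1$, and $F_e$ are identified.*

*(ii) If some $h_z$ has an expansion of degree at least $l$, then $\beta_0$, $\beta_1$, and the first $l$ moments of $\mathbf e$ are identified.*

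*In particular, the conclusion of (ii) holds if some $h_z$ has one nonzero derivative at zero of order at least $l$.*

The last statement contains Proposition 3.1 of Kashaev (2022). Part (i) identifies the whole distribution of a taste shock with only two moments. It applies, for instance, in binary choice when the intercept has atoms accumulating at zero or a continuous nowhere differentiable density. A centered Laplace intercept falls under (ii) with infinite degree.

### 3.3. Analytic Taste Shock

**Assumption 4.**

(i) $\mathbf e$ has mean zero and variance one and is determined by its moments. Its characteristic function is $O(\exp(-c|\xi|))$ for some $c>0$.

(ii) The support of $(\mathbf d,\mathbf z)$ contains $D\times\{z^*,\lambda z^*\}$, where $D$ is a nonempty open interval, $z^*$ has positive components, and $\lambda>1$.

**Proposition 3.5.** *Under Assumptions 1, 2, and 4, $\beta_0$, $\beta_1$, and $F_e$ are identified. Moreover, $h_z$ is identified almost everywhere for every $z\ne0$ at which $d$ varies over an open interval.*

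This covers standardized logistic, Gumbel, and finite normal mixture shocks, and the family need not be known. The intercepts are unrestricted. Unlike in Kashaev (2022, Proposition 3.4), no condition is placed on the shape of $p_0$.

## 4. Conclusion

Local variation in a product characteristic and a taste shifter identifies both latent distributions without completeness or moment determinacy. For smooth intercept distributions and taste shocks with all moments, (P) and (BL) are exactly the obstacles to identifying the distribution of the slope. Outside that class, Proposition 3.4 gives sufficient conditions only. I do not address estimation.

## References

Allen, R., and J. Rehbeck (2020). Identification of random coefficient latent utility models. arXiv:2003.00276.

Andersson, J., and J. Boman (2014). Stability estimates with a priori bound for the inverse local Radon transform. arXiv:1405.3922.

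de Branges, L. (1959). The Bernstein problem. *Proceedings of the American Mathematical Society* 10, 825–832.

Feizmohammadi, A., K. Krupchyk, and G. Uhlmann (2024). Calderón problem for fractional Schrödinger operators on closed Riemannian manifolds. arXiv:2407.16866.

Feizmohammadi, A., and Y.-H. Lin (2024). Entanglement principle for the fractional Laplacian with applications to inverse problems. arXiv:2412.13118.

Fox, J. T., K. Kim, S. P. Ryan, and P. Bajari (2012). The random coefficients logit model is identified. *Journal of Econometrics* 166, 204–212.

Gaillac, C., and E. Gautier (2021). Nonparametric classes for identification in random coefficients models when regressors have limited variation. arXiv:2105.11720.

Iaria, A., and A. Wang (2024). Real analytic discrete choice models of demand: Theory and implications. *Econometric Theory*.

Kashaev, N. (2022). Identification and estimation of multinomial choice models with latent special covariates. arXiv:1811.05555, version of March 2022.

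Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. *Pacific Journal of Mathematics* 20, 69–76.

Riesz, M. (1938). Intégrales de Riemann–Liouville et potentiels. *Acta Scientiarum Mathematicarum (Szeged)* 9, 1–42.

Rosenblum, M., and J. Rovnyak (1994). *Topics in Hardy Classes and Univalent Functions*. Birkhäuser.

Strichartz, R. S. (1982). Radon inversion—variations on a theme. *American Mathematical Monthly* 89.

## Appendix A. Proofs

Sections A.1–A.3 study a general integral equation, and Sections A.4–A.5 return to the choice model. Constants $C$ may change from line to line.

Besides the Phragmén–Lindelöf principle, I use two standard facts about a bounded holomorphic function $f\not\equiv0$ on $\Re s>0$. It satisfies $\limsup_{r\to\infty}r^{-1}\log|f(r)|>-\infty$. By the Blaschke condition, it cannot vanish at all the points $s_0,s_0+2,s_0+4,\dots$.

### A.1. Potentials

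Fix an integer $l\ge2$. Below, $\nu$ denotes a finite complex measure and $\mu_i$ a probability measure on $\mathbb R$, each with a finite $l$-th absolute moment. Test functions $\psi$ belong to $C_c^\infty(D)$. Write $[x]_q^s=\operatorname{sign}(x)^q|x|^s$, with $q$ taken modulo 2. For $-1<\Re s\le l$, define
$$
I^q_\nu(s;\psi)=\frac1{\Gamma(s+1)}\iint[u+a]^s_q\,\psi(u)\,du\,d\nu(a).
$$
Integration by parts gives, for $\Re s>0$,
$$
I^q_\nu(s;\psi')=-I^{q+1}_\nu(s-1;\psi).\tag{2}
$$
This identity extends $I^q_\nu$ holomorphically to $\Re s<l$, with continuity up to $\Re s=l$. Let $I^q_\nu(s)$ denote the functional $\psi\mapsto I^q_\nu(s;\psi)$. By (2), $I^q_\nu(s)=0$ implies $I^q_\nu(s-2)=0$.

Call $\psi$ *Gevrey* if $\sup|\psi^{(k)}|\le C^{k+1}k!^2$ for all $k$. Such functions are dense in $C_c^\infty(D)$. For Gevrey $\psi$, use (2) at most $|s|+1$ times to move $s$ into the strip $0\le\Re s\le2$. Stirling's formula then gives
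$$
\log|I^q_\nu(s;\psi)|\le C(1+|s|)\log(2+|s|),\qquad\Re s<2.\tag{3}
$$

**Lemma A.1.** *Let $\Delta\not\equiv0$ be holomorphic on $\Re s<2$ and obey the bound in (3). There are $r_m\to\infty$ such that the average of $\big|\log|\Delta|\big|$ over the disc $|s+r_m|\le r_m/2$ is $O(r_m^{3/2})$.*

*Proof.* The function $\Delta(-\omega^{2/3})\exp(-\omega^{5/6})$ is bounded on $\Re\omega>0$. Hence $\log|\Delta(-r_m)|\ge-Cr_m^{3/2}$ along some $r_m\to\infty$. By subharmonicity, the same lower bound holds for the average of $\log|\Delta|$ over the disc. Now use (3) and $|\log x|=2\log^+x-\log x$. ∎

**Lemma A.2.**

*(i) If $I^q_\nu(s)=0$ for all $s$, then $\nu=0$.*

*(ii) Let $I^q_\nu(s_0)=0$ with $s_0\notin\mathbb Z$. Then $I^q_\nu(s;\psi)=\gamma(s)B(s;\psi)$ on a left half-plane. Both factors are holomorphic, $\gamma$ has no zeros outside $\mathbb Z\cup(s_0+\mathbb Z)$, and $|B(s;\psi)|\le C\exp(C|\Re s|)$ with $C$ depending on $\psi$.*

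*(iii) If, in addition, $I^q_\nu(s_1)=0$ for some $s_1\notin\mathbb Z\cup(s_0+\mathbb Z)$, then $\nu=0$.*

*Proof.* (i) Let $f=\psi*\nu$. Uniqueness of the Mellin transform on $\Re s=0$ gives $f(v)=-(-1)^qf(-v)$. The same holds for all small translates of $f$, so $f$ has every small period. Since $f$ is integrable, it is zero. For $\psi\ne0$ the Fourier transform $\hat\psi$ has isolated zeros, so $\nu=0$.

(ii) Subtracting an even integer, assume $\Re s_0<-1$. The Fourier transform of $[x]_q^s$ gives
$$
I^q_\nu(s;\psi)=c_q\sin\frac{\pi(s+q)}2\int[\xi]_q^{-s-1}\hat\psi(\xi)\hat\nu(\xi)\,d\xi,\qquad c_q\neq0,
$$
first for $-1<\Re s<0$ and then, by continuation, for $\Re s<0$. The functional
$$
\ell(\chi)=\int[\xi]_q^{-s_0-1}\hat\chi(\xi)\hat\nu(\xi)\,d\xi
$$
is continuous on some Sobolev space $H^N(\mathbb R)$ and vanishes on $C_c^\infty(D)$. For $b=s_0-s$ with $\Re b>0$, the integral in the formula for $I_\nu^q$ equals $\ell(\Lambda^b\psi)$, where $\Lambda^b$ is the Fourier multiplier $|\xi|^b$. Off the support of $\psi$,
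$$
\Lambda^b\psi=-\pi^{-1}\Gamma(1+b)\sin(\pi b/2)\;|\cdot|^{-1-b}*\psi .
$$
Take $\theta\in C_c^\infty(D)$ equal to one near that support. Since $\ell(\theta\Lambda^b\psi)=0$, the factorization holds with
$$
B(s;\psi)=\ell\big((1-\theta)(|\cdot|^{-1-b}*\psi)\big)
$$
and with $\gamma$ the product of the scalar factors above. The supports of $1-\theta$ and $\psi$ are at least some $\delta\in(0,1)$ apart. Placing the derivatives of the convolution on $\psi$ bounds the $H^N$ norm of the argument of $\ell$ by $C\delta^{-\Re b}$.

(iii) The bounded function $\exp(Cs)B(s;\psi)$ vanishes at $s_1-2m$ for all large $m$, and hence identically. Apply (i). ∎

**Lemma A.3.** *Let $n\in\{1,2\}$, let $\mu_1,\dots,\mu_n$ be distinct, and let $q\in\{0,1\}$.*

*(i) $I^q_{\mu_i}(s)\ne0$ whenever $q-1<\Re s<2$.*

*(ii) Let $\Sigma^q$ be the set of $s$ with $\Re s<2$ at which $I^q_{\mu_1}(s),\dots,I^q_{\mu_n}(s)$ are linearly dependent. Then $\Sigma^q$ lies in finitely many cosets of $\mathbb Z$.*

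*Proof.* (i) A nonreal zero $s$ would be accompanied by $\bar s$, contradicting Lemma A.2(iii). For real $s$ and $q=0$, use a nonnegative $\psi\ne0$. The case $q=1$ reduces to $q=0$ by (2).

(ii) For $n=1$ this follows from Lemma A.2(iii). Let $n=2$.

I first show that $\Sigma^q$ is not the whole half-plane. Otherwise, by (2) and analytic continuation of $2\times2$ determinants, so is $\Sigma^0$. By (i),
$$
I^0_{\mu_1}(s)=c(s)I^0_{\mu_2}(s),\qquad -1<\Re s<2,
$$
where $c$ is holomorphic, has no zeros, and is positive at real points. Applying this identity to $\psi''$ gives $c(s-2)=c(s)$ for $1<\Re s<2$. Hence $c$ extends to a zero-free entire function of period 2, and the identity extends to $\Re s<2$.

Apply Lemma A.1 to a nonzero $I^0_{\mu_2}(\cdot;\psi)$ with $\psi$ Gevrey, and apply (3) to $I^0_{\mu_1}(\cdot;\psi)$. The average of $\log^+|c|$ over $|s+r_m|\le r_m/2$ is then $O(r_m^{3/2})$. Subharmonicity gives $\log|c|\le Cr_m^{3/2}$ on $|s+r_m|\le r_m/4$, and periodicity gives the same bound on $|s|\le r_m/4-1$. By the Borel–Carathéodory inequality, $\log c$ is affine. It is real and periodic on $\mathbb R$, so it is constant. Lemma A.2(i) gives $\mu_1=c\mu_2$, and thus $\mu_1=\mu_2$, a contradiction.

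Next, suppose that $\Sigma^q$ contains nonintegers $s_1,s_2,s_3$ in three different cosets. For $i=1,2$, choose a nonzero linear combination $\nu_i$ of $\mu_1,\mu_2$ with $I^q_{\nu_i}(s_i)=0$. By Lemma A.2(iii), $\nu_1$ and $\nu_2$ are not proportional. By Lemma A.2(ii), for any $\psi_1,\psi_2$,
$$
\det[I^q_{\mu_i}(s;\psi_j)]=c\,\gamma_1(s)\gamma_2(s)\det[B_i(s;\psi_j)]
$$
on a left half-plane, with a constant $c\neq0$. The last determinant is $O(\exp(C|\Re s|))$ and vanishes at $s_3-2m$ for all large $m$. It is therefore identically zero. Then $\Sigma^q$ is the whole half-plane, which was ruled out. ∎

### A.2. Local Expansion

**Proposition A.4.** *Let $n\in\{1,2\}$ and let $\mu_1,\dots,\mu_n$ be distinct. There is $\rho>0$, depending only on these measures and $D$, with the following property. If real functions $G_i$ of bounded variation on $\mathbb R$ satisfy*
$$
\sum_{i=1}^n\int G_i(t(d+a))\,d\mu_i(a)=0,\qquad 0<|t|\le1,\ d\in D,\tag{4}
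$$
*then each $G_i$ has a power-log expansion valid almost everywhere on $(-\rho,\rho)$. Moreover:*

*(i) If $n=1$, the expansion has the form $c_0+c_1\operatorname{sign}(x)$.*

*(ii) If $n=2$ and the expansion of $G_1$ has degree at least $l$, then $\mu_1$ and $\mu_2$ have the same first $l$ moments.*

*(iii) If $n=2$ and the expansion of $G_1$ is an ordinary power series, then that of $G_1+G_2$ has the form $c_0+c_1\operatorname{sign}(x)$.*

*Proof.* Fix $q\in\{0,1\}$. The functions $g_i(x)=[G_i(x)+(-1)^qG_i(-x)]/2$ also satisfy (4). Their distributional derivatives $dg_i$ are finite measures. Define
$$
M_i(s)=\int_{(0,\infty)}x^{-s}\,dg_i(x),\qquad\Re s=0 .
$$

*Step 1: a linear system.* Given $\psi$, let $f_i=\psi*\mu_i$. Let $\lambda$ be the image under $(x,v)\mapsto x/|v|$ of the measure $\sum_i dg_i(x)\operatorname{sign}(v)^qf_i(v)\,dv$ on $\{x>0,\ v\ne0\}$. By Fubini's theorem, for $t>0$,
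$$
\sum_i\int g_i(tv)f_i(v)\,dv=\text{const}+\lambda((0,t]).
$$
The left side vanishes for $t\le1$, so $\lambda$ is carried by $[1,\infty)$. Therefore $H(s;\psi)=\int t^{-s}d\lambda(t)$ is holomorphic on $\Re s>0$, continuous on $\Re s\ge0$, and bounded there by $C\|\psi\|_1$.

On the imaginary axis, $H(s;\psi)=\Gamma(s+1)\sum_iM_i(s)I^q_{\mu_i}(s;\psi)$. By (2), for every integer $k\ge0$,
$$
\sum_iM_i(s)\,I^{q+k}_{\mu_i}(s-k;\psi)=(-1)^k\frac{H(s;\psi^{(k)})}{\Gamma(s+1)}.\tag{5}
$$

*Step 2: continuation.* By Lemma A.3(ii), there are Gevrey $\psi_1,\dots,\psi_n$ with
$$
\Delta(s)=\det[I^q_{\mu_i}(s;\psi_j)]\not\equiv0 .
$$
For even $k$, Cramer's rule in (5) extends each $M_i$ meromorphically to $0<\Re s<k+2$, with denominator $\Delta(s-k)$. A meromorphic function on a strip that has continuous zero boundary values on a segment vanishes identically. Hence these extensions agree with each other. For the same reason, (5) holds on $0<\Re s<k+l$ for every $k$ and every $\psi$.

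Let $S\supseteq\Sigma^q$ be a finite union of cosets of $\mathbb Z$. At each point outside $S$, some choice of test functions makes the system nonsingular. Thus, off $S$, $M_i$ is holomorphic on $\Re s>0$ and continuous on $\Re s\ge0$. Near each of the finitely many points $s_0\in S\cap i\mathbb R$, it is bounded on the axis and is $O(|s-s_0|^{-m})$ for some $m$. By Phragmén–Lindelöf, it is bounded near $s_0$.

*Step 3: growth in the horizontal direction.* Choose $\eta>0$ smaller than the distance from the supports of the $\psi_j$ to the complement of $D$, for both values of $q$. Put $\rho=\eta/3$. This choice does not depend on the $G_i$.

Let $\pi_k$ be the $k$-fold convolution of the uniform law on $[-\eta/k,\eta/k]$, and let $\psi_{jk}=\psi_j*\pi_k$. The law $\pi_k$ is supported in $[-\eta,\eta]$ and has variance $\eta^2/(3k)$. Hence $\psi_{jk}\to\psi_j$ in $C_c^\infty(D)$. Placing one derivative on each uniform factor gives
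$$
\|\psi_{jk}^{(k)}\|_1\le C(k/\eta)^k .
$$
Let $A\subset\{\Re\zeta<2\}$ be compact and free of zeros of $\Delta$. For large $k$, the matrices $[I^q_{\mu_i}(\zeta;\psi_{jk})]$ have uniformly bounded inverses on $A$. By (5) and Stirling's formula, for large even $k$,
$$
|M_i(\zeta+k)|\le\frac{C(k/\eta)^k}{|\Gamma(\zeta+k+1)|}\le C_A\,\rho^{-k},\qquad\zeta\in A.\tag{6}
$$

*Step 4: a uniform bound.* Choose $T$ such that $S\subset\{|\Im s|<T\}$ and $\Delta$ has no zeros with $|\Im s|=T$. Let $\Omega=\{\Re s>0,\ \Im s>T\}$. The function $M_i(s)\rho^s$ is bounded on the vertical side of $\Omega$ by definition, and on the horizontal side by (6). Let $C_0$ exceed both bounds. Define
$$
U(s)=\log^+|M_i(s)\rho^s/C_0|\ \text{ on }\Omega,\qquad U(s)=0\ \text{ elsewhere}.
$$
Then $U$ is nonnegative and subharmonic on $\mathbb C$.

Take $r_m$ from Lemma A.1 for $\Delta$, and even integers $k_m$ with $|k_m-r_m|\le1$. Consider the disc with center $k_m-r_m$ and radius $r_m/2$. On this disc, Cramer's rule with $k=k_m$, the Gevrey bounds, and (3) give
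$$
U(s)\le Cr_m\log r_m+\big|\log|\Delta(s-k_m)|\big| .
$$
The average of $U$ over the disc is therefore $O(r_m^{3/2})$. By subharmonicity, $\max_{|s|\le r_m/4}U=O(r_m^{3/2})=o(r_m^2)$. The Phragmén–Lindelöf theorem for a quadrant gives $U=0$. The lower quadrant is treated in the same way, so
$$
|M_i(s)|\le C\rho^{-\Re s},\qquad \Re s\ge0,\ |\Im s|\ge T.\tag{7}
$$
Choose $\sigma\in(0,1)$ such that $\Delta$ has no zeros with real part $\sigma$. By (6), the bound in (7) also holds on the whole lines $\Re s=\sigma+k$ for large even $k$.

*Step 5: inversion.* Every pole of $M_i$ has the form $\zeta+k$, with $k$ even and $\zeta$ in the finite set $S\cap\{-1\le\Re\zeta<1\}$. Its order is at most the order of the zero of $\Delta$ at $\zeta$. By (6) on a small circle around $\zeta$, the coefficients of its principal part are $O(\rho^{-k})$.

For $\chi\in C_c^\infty(0,\rho)$, put $\tilde\chi(s)=\int\chi(x)x^{s-1}dx$. On $\Re s\ge0$ it satisfies $|\tilde\chi(s)|\le C\rho_1^{\Re s}(1+|s|)^{-2}$ for some $\rho_1<\rho$. Apply Mellin inversion, move the contour to $\Re s=\sigma+k$, and let $k\to\infty$. Step 4 gives
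$$
\int\chi\,dg_i=\frac1{2\pi i}\int_{i\mathbb R}M_i(s)\tilde\chi(s)\,ds=-\sum_{\Re s_0>0}\operatorname*{Res}_{s=s_0}M_i(s)\tilde\chi(s).
$$
Consequently, for almost every $x\in(0,\rho)$,
$$
g_i(x)=g_i(0+)-\sum_{\Re s_0>0}\operatorname*{Res}_{s=s_0}\frac{M_i(s)x^s}{s}.
$$
The series converges by the bound on the principal parts. Extending by parity and summing over $q$ gives the expansion of $G_i$. A pole of order $m$ at $s_0$ contributes $[x]_q^{s_0}$ times a polynomial in $\log|x|$ of degree exactly $m-1$.

*Step 6: the poles.* Let $s_0$ be a pole of some $M_i$, and let $m$ be the largest of their orders at $s_0$. Put $b_i=\lim_{s\to s_0}(s-s_0)^mM_i(s)$. Multiplying (5) by $(s-s_0)^m$ and letting $s\to s_0$ from the left gives
$$
\sum_ib_i\,I^{q+k}_{\mu_i}(s_0-k)=0\qquad\text{whenever }k\ge0\text{ and }\Re s_0-k\le l.\tag{8}
$$
Choose $k$ with $0<\Re s_0-k\le1$ and apply Lemma A.3(i). If $n=1$, this is a contradiction, so there are no poles and (i) follows. If $n=2$, both $b_i$ are nonzero. Thus $M_1$ and $M_2$ have the same poles with the same orders.

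In (ii), for some $q$ there is a pole at an integer $N\ge l$ with $N\equiv q\pmod 2$. With $k=N-l$, equation (8) becomes
$$
\sum_ib_i\int(d+a)^l\,d\mu_i(a)=0,\qquad d\in D .
$$
Both polynomials in $d$ are monic, so they coincide. This proves (ii).

In (iii), every pole is simple and lies at an integer $N\equiv q\pmod 2$. With $k=N$, equation (8) gives $b_1+b_2=0$. Hence $M_1+M_2$ has no poles. ∎

### A.3. From Local to Global

Let $\phi$ be a smooth probability density supported in a small interval $[-\eta,\eta]$, with $\phi(0)>0$. Put $f_i=\phi*\mu_i$ and $D'=\{d:[d-\eta,d+\eta]\subset D\}$. Averaging (4) over $d$ gives, for the same values of $t$,
$$
\sum_i\int G_i(t(d+a))f_i(a)\,da=0,\qquad d\in D'.\tag{9}
$$
This equation is unaffected by changing the $G_i$ on null sets.

**Lemma A.5.** *Suppose that bounded functions $G_i$ satisfy (9) for $0<t<1$. If the functions $G_i(x)/x$ are essentially bounded, then they satisfy it too. The same holds for $-1<t<0$.*

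*Proof.* Put $g_i(x)=G_i(x)/x$. For each $a$, as distributions in $(t,d)$ on $t\neq0$,
$$
t\,\partial_t\big[t\,g_i(t(d+a))\big]=\partial_d\big[G_i(t(d+a))\big].
$$
This is the chain rule when $g_i$ is smooth. It follows in general by bounded almost everywhere approximation of $g_i$. Let $W(t,d)$ be the left side of (9) with $g_i$ in place of $G_i$. It is bounded and continuous, and integration over $a$ gives $\partial_t(tW)=0$. Letting $t\to0$ shows that $W=0$. ∎

A holomorphic function on the upper half-plane has *bounded type* if it is a ratio of bounded holomorphic functions. Its *mean type* is $\limsup_{y\to\infty}y^{-1}\log|f(iy)|$. Mean type is finite for $f\not\equiv0$ and is additive under multiplication. Functions in the Hardy space $H^2$ have bounded type and nonpositive mean type.

I use Krein's theorem (Rosenblum and Rovnyak, 1994, Chapter 6). It states that an entire function of bounded type in both the upper and lower half-planes has exponential type equal to the larger of its two mean types.

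**Proposition A.6.** *Let $\mu_1\ne\mu_2$ have the same finite moments of all orders. There is $\tau<\infty$, depending only on these measures and $D$, with the following property. Suppose that real functions $G_1=K_1$ and $G_2=-K_2$ of bounded variation satisfy (4), and that $K_1$ equals a convergent power series $\Phi$ almost everywhere near zero. Then $\Phi$ is entire of exponential type at most $\tau$, and $K_1=\Phi$ almost everywhere on $\mathbb R$.*

*Proof.* The densities $f_i$ are Schwartz functions. Their difference is nonzero and all its moments vanish. For $f\in L^2$, let
$$
\mathcal C[f](\zeta)=\frac1\pi\int\frac{f(a)}{a-\zeta}\,da,\qquad\text{and put}\quad \Psi=\mathcal C[f_1-f_2].
$$
The function $\mathcal C[f]$ lies in $H^2$ of each half-plane. If $f$ is real, its boundary value from above has imaginary part $f$. The function $\Psi$ is nonzero and continuous up to $\mathbb R$ from either side. Write $\Psi(a)$ for its value from above. Since the moments vanish, $\zeta^m\Psi(\zeta)=\mathcal C[a^m(f_1-f_2)](\zeta)$, which is bounded for every $m$.

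*Step 1: division.* By Proposition A.4(iii), $K_1-K_2=c_0+c_1\operatorname{sign}$ almost everywhere near zero. Letting $t\to0$ from each side in (9) shows that
$$
\int\big[c_0+c_1\operatorname{sign}(t(d+a))\big]f_2(a)\,da=0,\qquad t\neq0,\ d\in D'.
$$
I may therefore add $c_0+c_1\operatorname{sign}$ to $K_2$ without affecting (9), and assume that $K_1=K_2=\Phi$ near zero.

Write $\Phi(x)=\sum_j\Phi_jx^j$, and define $K_{i,0}=K_i$ and $K_{i,m+1}(x)=(K_{i,m}(x)-\Phi_m)/x$. Then
$$
K_{i,m}(x)=x^{-m}\Big(K_i(x)-\sum_{j<m}\Phi_jx^j\Big).
$$
Cauchy's estimates for $\Phi_j$, used separately near zero and away from zero, give $\|K_{i,m}\|_\infty\le C^{m+1}$. Both $f_i$ integrate to one. Hence Lemma A.5 shows by induction that $(K_{1,m},-K_{2,m})$ satisfies (9) for $0<|t|<1$.

For small complex $\omega$, uniformly in $x$,
$$
\sum_{m\ge0}\omega^mK_{i,m+1}(x)=\frac{K_i(x)-\Phi(\omega)}{x-\omega}.
$$
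Substituting in (9) gives, for small nonreal $\omega$, $0<|t|<1$, and $d\in D'$,
$$
\Phi(\omega)\,\Psi(\omega/t-d)=\mathcal C[Q_{t,d}](\omega/t-d),\tag{10}
$$
where $Q_{t,d}(a)=K_1(t(d+a))f_1(a)-K_2(t(d+a))f_2(a)$.

*Step 2: continuation.* Equation (10) continues $\Phi$ meromorphically to both half-planes. By the identity theorem, the continuation does not depend on $(t,d)$. The function $\Psi$ cannot vanish on a horizontal segment, even on the boundary. Thus, for every $\omega$, some $d$ makes $\Psi(\omega/t-d)\ne0$. It follows that $\Phi$ has no poles, and that $\Phi(\cdot\pm iy)$ converge in $L^2_{\rm loc}$ as $y\downarrow0$. The coefficients of $\Phi$ are real, so the limits are conjugate. Call them $\Phi^+$ and $\overline{\Phi^+}$.

*Step 3: boundary values.* Fix $d$, and take imaginary parts of boundary values in (10) for a countable dense set of $t$. With $a=x/t-d$, for almost every $x$,
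$$
\Im\big[\Phi^+(x)\Psi(a)\big]=K_1(x)f_1(a)-K_2(x)f_2(a)
$$
when $t>0$. When $t<0$, the same holds with $\overline{\Phi^+(x)}$ in place of $\Phi^+(x)$. By continuity in $a$, for almost every $x\ne0$ these relations hold for all $a$ with $|a+d|>|x|$.

Fix such an $x$, and suppose that $c=\Phi^+(x)-K_1(x)\neq0$. Recall that $\Im\Psi=f_1-f_2$ on $\mathbb R$. With $(c_+,c_-)$ equal to $(c,\bar c)$ or $(\bar c,c)$ according to the sign of $x$,
$$
\Im[c_\pm\Psi(a)]=\big(K_1(x)-K_2(x)\big)f_2(a)\qquad\text{for all large }\pm a .
$$
Choose $\alpha\in[0,2)$ with $c_+\exp(i\pi\alpha)=c_-$, and let $L(\zeta)=c_+\zeta^\alpha\Psi(\zeta)$ on the closed upper half-plane. Since $f_2\ge0$, the function $\Im L$ has one weak sign on $\{|a|\ge a_0\}$ for some $a_0$.

The function $L$ decays faster than every power. Cauchy's theorem therefore gives $\int a^m\,\Im L(a)\,da=0$ for all $m$. If $\Im L$ were nonzero at a point with $|a|>a_0$, the tails would dominate these integrals for large even $m$. Thus $\Im L$ has compact support in $\mathbb R$, and it vanishes on $\mathbb R$ by the Weierstrass theorem. Then $L$ is constant, and hence zero. This contradicts $\Psi\not\equiv0$.

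*Step 4: conclusion.* By Step 3, both boundary values of $\Phi$ equal $K_1$ almost everywhere. By Morera's theorem, $\Phi$ is entire. Equation (10) with $t=1/2$ shows that $\Phi$ has bounded type in both half-planes, with mean types at most $-2$ times the mean type of $\Psi$. Krein's theorem completes the proof. ∎

### A.4. Proof of Propositions 3.1, 3.2, and 3.4

*Reduction.* Index the true structure by $i=1$ and an observationally equivalent one by $i=2$. In structure $i$, let $\mu_i$ be the law of $\mathbf a=(\beta_0+\mathbf e)/\beta_1$, and let $K_{i,z}(x)=F_\varepsilon(-\beta_1xz)$. For each realization of $\boldsymbol\varepsilon$, the set $\{x:\boldsymbol\varepsilon\le-\beta_1xz\}$ is an interval. Hence $K_{i,z}$ has total variation at most 2. By (1),
$$
p_0(d,tz)=\int K_{i,z}(t(d+a))\,d\mu_i(a).
$$
Let $Z$ contain the closed ball of radius $\delta$ about the origin. Then $(K_{1,z},-K_{2,z})$ satisfies (4) whenever $\|z\|\le\delta$.

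We have $|\beta_1|=\operatorname{Var}(\mathbf a)^{-1/2}$, $\beta_0=\beta_1\mathbb E[\mathbf a]$, and $\mathbf e=\beta_1\mathbf a-\beta_0$. It therefore suffices to identify the sign of $\beta_1$ and the law, or the moments, of $\mathbf a$.

*Uniqueness of expansions.* A nonzero finite combination of terms $[r]_q^s(\log|r|)^m$ with $\Re s\le N$ is not $o(|r|^N)$. To see this, separate the even and odd parts, take the smallest $\Re s$, and then take the largest $m$. The resulting coefficient is a nonzero trigonometric sum in $\log|r|$, which does not tend to zero.

In a power-log expansion, the terms with $\Re s>N$ sum to $o(|r|^N)$. Thus the coefficients are unique. If the function is $N$ times differentiable at zero, the terms with $\Re s\le N$ form its Taylor polynomial. Existence and degree of an expansion are unchanged when the argument is multiplied by a nonzero constant.

*The sign of $\beta_1$.* I claim that if the two signs differ, then every $h_z$ is constant on each side of zero, near zero.

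Let $\|z\|\le\delta$ with $z\ge0$ or $z\le0$. Then $p_0(\cdot,z)$ is both nondecreasing and nonincreasing on $D$, so it is constant. Choose $a_0\in\operatorname{supp}\mu_1$ and $d_0\in D$ with $d_0+a_0\ne0$, and take $d<d_0<d'$ in $D$. Since $K_{1,z}$ is monotone, $K_{1,z}(d+a)=K_{1,z}(d'+a)$ for $\mu_1$-almost every $a$. Hence $K_{1,z}$ is constant near $d_0+a_0$. Replacing $z$ by $tz$ shows that it is constant near $t(d_0+a_0)$ for all $0<|t|\le1$. This proves the claim for such $z$.

For general $z$ and small $r>0$, right continuity then gives
$$
0\le F_\varepsilon(rz)-F_\varepsilon(r(z\wedge0))\le F_\varepsilon(r(z\vee0))-F_\varepsilon(0)=0 .
$$
Applying this to $z$ and $-z$ proves the claim.

**Proof of Proposition 3.4.** Under either hypothesis, the claim identifies the sign of $\beta_1$. Suppose that $\mu_1\ne\mu_2$. By Proposition A.4, every $h_z$ has a power-log expansion, which proves (i). Part (ii) follows from Proposition A.4(ii). Finally, if $h_z^{(N)}(0)\neq0$, then either $h_z$ has no expansion or its expansion contains $r^N$. ∎

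**Proof of Proposition 3.1(i).** If the signs of $\beta_1$ differed, the claim for $z=(1,\dots,1)$, continuity, and monotonicity would make $F_\varepsilon$ constant on a cube around the origin. This is a case of (P), so the sign is identified.

Suppose that $\mu_1\ne\mu_2$. By Proposition A.4 and smoothness, each $K_{1,z}$ with $\|z\|=\delta$ equals its Taylor series almost everywhere on $(-\rho,\rho)$. The radius $\rho$ does not depend on $z$.

Suppose first that some moment of order at most $l$ differs, where $l\ge2$. By Proposition A.4(ii), all these series have degree less than $l$. Thus $F_\varepsilon$ equals its Taylor polynomial of order $l-1$ on a ball, and (P) holds. This proves the first assertion.

Suppose now that all moments agree. By Proposition A.6, each $K_{1,z}$ equals almost everywhere an entire function of exponential type at most $\tau$ that is bounded by one on $\mathbb R$. Bernstein's inequality bounds its $m$-th derivative by $\tau^m$. The homogeneous Taylor terms $P_m$ of $F_\varepsilon$ therefore satisfy
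$$
|P_m(x)|\le(C\|x\|)^m/m!
$$
on $\mathbb R^J$. By polarization, the same holds on $\mathbb C^J$ with a larger $C$. Hence $\sum_mP_m$ is entire of exponential type. It equals $F_\varepsilon$ almost everywhere, so it is bounded on $\mathbb R^J$. By the Paley–Wiener–Schwartz theorem, $F_\varepsilon$ has a compactly supported Fourier transform. So does $\partial_1\cdots\partial_JF_\varepsilon$, which is the law of $\boldsymbol\varepsilon$. Thus (BL) holds. ∎

**Proof of Proposition 3.1(ii).** Fix $\beta_0$, $\beta_1$, and a bounded $D$.

Under (P), let $m\ge2$ bound the degree of the polynomial. Take two distinct bounded laws for $\mathbf e$ with mean zero, variance one, and the same first $m$ moments. A uniform density and its perturbation by a Legendre polynomial of degree $m+1$ will do. If $Z$ is a small enough ball, the integrand in (1) is a polynomial in $e$ of degree at most $m$. Both laws then give the same $p_0$.

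Under (BL), $F_\varepsilon=F_\varepsilon*\chi$ for a Schwartz function $\chi$ with compactly supported Fourier transform. Hence $F_\varepsilon$ is entire of exponential type. Let $Z$ be the unit ball. As functions of $e$, the integrands in (1) have Fourier transforms supported in one interval $[-\tau,\tau]$. Take a Schwartz density $f$ with mean zero, variance one, and Fourier transform supported in some $[-b,b]$. For $\lambda>b+\tau$, the densities $f(e)$ and $f(e)(1+\cos\lambda e)$ have the same moments and give the same $p_0$. ∎

**Proof of Proposition 3.2.** Now both structures have the same $\beta_1$ and $\mu$. Fix $z\in Z\setminus\{0\}$ and let $G=K_{1,z}-K_{2,z}$. This function satisfies the equation in (4), with $n=1$, for $0<t\le1$ and for small negative $t$. After rescaling, Proposition A.4(i) gives $G=c_0+c_1\operatorname{sign}$ almost everywhere near zero.

Let $f=\phi*\mu$. Letting $t\to0$ from both sides in (9) gives $c_0=0$ and $c_1\int\operatorname{sign}(d+a)f(a)\,da=0$. Hence $G_0=G-c_1\operatorname{sign}$ satisfies (9) for $0<t<1$ and vanishes almost everywhere near zero. By Lemma A.5,
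$$
\int x^{-m}G_0(x)f(x/t-d)\,dx=0,\qquad m=0,1,2,\dots
$$
The variable $1/x$ is bounded on the support of the integrand. The Weierstrass theorem therefore gives $G_0(x)f(x/t-d)=0$ almost everywhere. The density $f$ is positive near $\operatorname{supp}\mu$, and the support of $\phi$ can be arbitrarily small. Thus $G_0=0$ almost everywhere near every point
$$
t(d+a),\qquad 0<t<1,\ d\in D,\ a\in\operatorname{supp}\mu .
$$

In case (ii), continuity at the origin gives $c_1=0$. In case (i), take $\|z\|\le\delta$ and apply the argument to $z$ and $-z$. Since $\mu$ has unbounded support, $G=c_1\operatorname{sign}$ almost everywhere on $\mathbb R$. At one end of the line, some argument of both c.d.f.s tends to $-\infty$. So $G\to0$ there, and again $c_1=0$. Rescaling extends this to every $z$.

Since $Z$ is open, each of its points has the form $tz$ with $z\in Z$ and $0<t<1$. The two c.d.f.s therefore agree almost everywhere on the intersection of $R$ with each line through the origin. They agree almost everywhere on $R$ by polar coordinates, and everywhere on $R$ by right continuity. In case (i), $R=\mathbb R^J$. ∎

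### A.5. Proof of Proposition 3.5

The density $f_e$ extends to a bounded holomorphic function on a strip around $\mathbb R$. Up to an affine change of variable and a nonzero factor, $\partial_dp_0(\cdot,z)$ is the convolution of $f_e$ with the finite measure $dh_z$. Hence the right side of (1) is real analytic in $d$. Two observationally equivalent structures thus agree for all $d\in\mathbb R$ at each $z$ in question.

The limit of $p_0(d,z^*)$ as $d\to\infty$ identifies the sign of $\beta_1$. Let $\mathbf b=\beta_1^{-1}\max_y\boldsymbol\varepsilon_y/z^*_y$. Then
$$
p_0(d,tz^*)=\Pr\big(\beta_1(d+\mathbf a+\mathbf b/t)\le0\big),
$$
so the law of $\mathbf a+\mathbf b/t$ is identified for $t\in\{1,\lambda\}$.

I now use a ratio argument in the spirit of Kotlarski (1967). Near zero, let $r$ be the ratio of the characteristic functions of $\mathbf a$ in the two structures. By independence, $1/r(\xi)$ equals the corresponding ratio for $\mathbf b$ at both $\xi$ and $\xi/\lambda$. Hence $r(\xi)=r(\xi/\lambda)$, and iteration gives $r=1$ near zero. The moments of $\mathbf a$ therefore agree. By determinacy, $\beta_0$, $\beta_1$, and $F_e$ are identified.

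The characteristic function of $\mathbf e$ cannot vanish on a neighborhood of any $\xi_0$. Otherwise $f_e(e)(1+\cos\xi_0e)$ would be a different density with the same moments. The convolution above thus identifies the Fourier transform of $dh_z$ on a dense set, and by continuity everywhere. Since $h_z$ tends to zero at a known end of the line, it is identified almost everywhere. ∎
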